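# SieveSketch: Unbiased One-Pass Join Estimation with Query-Time Filters on Insertion-Only Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches estimate a join size in one pass, but they keep no rows on which a later selection predicate could be evaluated. Samples keep rows, but the known ones either fail on skewed data or need frequency information in advance. We present SieveSketch, which has the strengths of both. For any fixed equi-join query, cyclic or not, it reads each table of at most $N$ rows once, as an insertion-only stream, and stores $k\cdot\mathrm{polylog}\,N$ bits. For any filter chosen afterwards, independently of the sketch's randomness, its estimate of the filtered join size is nonnegative and exactly unbiased. The variance is at most the product of the unfiltered self-join sizes divided by $k$, which is the bound that AGMS sketches achieve without filters.

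Like JoinSketch, our sketch depends on the order in which rows arrive. We prove that this is unavoidable. Consider two tables with frequency vectors $f,g$, arbitrary filters, and additive error $\varepsilon\|f\|_2\|g\|_2$ with $\varepsilon$ below an absolute constant. The optimal memory is $\tilde\Theta(\min\{N,\varepsilon^{-2}\})$ bits. It rises to $\tilde\Theta(\min\{N,\sqrt N\varepsilon^{-2}\})$ bits if the sketch must be independent of arrival order, or if it must support deletions, with $N$ then bounding the final table size.

## 1 INTRODUCTION

Join sizes guide query optimizers and measure the similarity of data streams. In both settings, the join of interest usually involves only some of the rows. A query has a WHERE clause, and a network operator asks about one port or one hour. These filters are unknown when the data is scanned. An ideal summary would therefore be built in one pass, stay small and accurate under skew, give unbiased estimates, and accept any filter at query time.

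Sketches meet the first three requirements. With $k$ counters, the AGMS sketch [2, 3] has variance $O(\|f\|_2^2\|g\|_2^2/k)$, and the bound extends to multi-way joins [5, 6]. But a filter cannot be evaluated on a counter. For this reason the Compass optimizer builds its sketches only after the query has arrived [7].

Samples accept any filter, but skew defeats them. Consider a table in which $n$ keys occur once and one key occurs $\sqrt n$ times. The frequent key produces half of the self-join. A uniform sample needs about $\sqrt n$ rows to see this key, and a sample by key hash needs a constant fraction of all keys. Better sampling schemes use the frequencies or the frequent keys as input [9, 11, 12], which takes an earlier pass.

Our starting point is JoinSketch, by Wang et al. [1]. It places exact tables for frequent items in front of a Fast-AGMS sketch in order to reduce variance. Two of its features matter here. First, the occurrences of one key may be split between components, and the estimate is unbiased however the split falls. Second, the split depends on arrival order. We show that these features allow something that no small linear sketch can do.

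SieveSketch places a small table of frequent keys at every node of a binary tree. A row descends until it reaches a node that has recognized its key as frequent, and it is sampled there. Only a few random paths of the tree are stored. Rows that arrive before their key is recognized stop deeper in the tree, where they are sampled with a smaller, exactly known probability.

**Key Contributions:**

- For every fixed equi-join on insertion-only streams, we give a one-pass, exactly unbiased estimator that supports arbitrary query-time filters. It meets the unfiltered AGMS variance bound with polylogarithmic overhead in memory, and needs no prior statistics (Theorem 6). To our knowledge this was not known even for two tables.
- For two tables, we determine the memory needed for filtered join estimation in three models, up to logarithmic factors (Table 1, Theorem 10). The order-oblivious class contains all linear sketches and the usual row and key samples. For small constant $\varepsilon$, dependence on arrival order reduces the memory from about $\sqrt N$ bits to $\mathrm{polylog}\,N$ bits.

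**Table 1: Bits needed for error $\varepsilon\|f\|_2\|g\|_2$ under arbitrary filters, for $\varepsilon\le 1/2400$ and final tables of at most $N$ rows.**

| Sketch | Updates | Bits |
|---|---|---|
| unrestricted | insertions | $\tilde\Theta(\min\{N,\varepsilon^{-2}\})$ |
| order-oblivious | insertions | $\tilde\Theta(\min\{N,\sqrt N\varepsilon^{-2}\})$ |
| unrestricted | up to $N^2$ insertions and deletions | $\tilde\Theta(\min\{N,\sqrt N\varepsilon^{-2}\})$ |

The results are theoretical. The logarithmic factors are large and grow with the query, and we report no experiments.

## 2 BACKGROUND

This section defines the problem and states the three published tools that we use.

### 2.1 Problem Definition

Fix a natural join of tables $R_1,\dots,R_m$ on attributes $A_1,\dots,A_a$. Every attribute occurs in at least two tables, and every table has at least one of them. A table that occurs twice in the query is treated as two tables. A row consists of a *key*, namely its values on the join attributes, and a *payload*. Each table is a nonempty multiset of at most $N$ rows.

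Attribute values are $L$-bit strings, where $N\le 2^L$ and $L=O(\log N)$. A word has $O(L)$ bits and can hold a row. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $N$ that depend on the query. The tables are read separately and share only random bits. Streams and queries do not depend on the sketch's randomness.

A query consists of a 0/1 filter $P_e$ on the rows of each table and a function $\phi$ on the output tuples with $|\phi(r_1,\dots,r_m)|\le\prod_e P_e(r_e)$. Its answer is
$$J=\sum_{(r_1,\dots,r_m)\in R_1\bowtie\dots\bowtie R_m}\phi(r_1,\dots,r_m).$$
The choice $\phi=\prod_eP_e$ gives the filtered join size. The choice $P_e\equiv1$ permits any $\phi$ with values in $[-1,1]$, including predicates that compare rows of different tables.

For a collection $T$ of rows of one table, the *mass* $M(T)$ is the number of ordered pairs of rows of $T$ with equal keys. It is the self-join size, or the squared norm of the frequency vector. Let $M_P(T)$ count only the pairs whose second row passes that table's filter. Both $\mu=M$ and $\mu=M_P$ are monotone and satisfy $\mu\le M$. For every partition of $T$,
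$$\sum_i\mu(T_i)\le\mu(T),\tag{1}$$
with equality if the partition is by the value of a join attribute.

The *selectivity* of $P_e$ is $s_e=M_P(R_e)/M(R_e)$. Put
$$\sigma=\max_{I\subseteq[m],\,|I|\le a}\ \prod_{e\notin I}s_e\ \le 1 .$$
For two tables and one attribute, $\sigma=\max\{s_1,s_2\}$.

The *two-table problem* has tables $F,G$ with one join attribute and frequency vectors $f,g$. For each fixed pair of filters, the filtered join size must be estimated within $\varepsilon\|f\|_2\|g\|_2$ with probability at least $9/10$.

### 2.2 Sketching and Sampling Tools

**Mass estimators [2].** There is a linear sketch of $O(\log(1/\delta))$ words, including its seed, that for any fixed $T$ returns $\tilde M\in[M(T),2M(T)]$ with probability at least $1-\delta$. We call such an estimate *correct* and always take $\delta=2^{-3L}$.

**Reservoirs [13].** A register that is overwritten by the $j$-th row with probability $1/j$ holds a uniform row. The time of its next overwrite can be drawn in advance. As usual, we assume that uniform integers can be drawn from any range.

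**$\ell_1$-samplers [14].** For every constant $c$, there is a linear sketch of $\tilde O(1)$ bits that, after $\mathrm{poly}(N)$ insertions and deletions, returns a row within total variation distance $N^{-c}$ of a uniform row of the table. We use this only in Theorem 9.

## 3 SIEVESKETCH

We give the idea, then the data structure, and then the estimator.

### 3.1 Rationale of SieveSketch

Suppose that a table $T$ is restricted to a random $2^{-d}$ fraction of the values of an attribute. A surviving value becomes easy to detect once its mass is well above $2^{-d}M(T)$. We assign each row to the first $d$ at which its value has been detected by the time the row arrives. A large group of rows then lies at a small depth and is sampled often. A group that is sampled rarely has small mass.

No frequency estimate enters the weights. A wrong detection changes the depth of a row, which can affect the variance but not the mean.

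### 3.2 Data Structure and Operations

We first describe a large virtual structure and then say which part of it is stored.

**Sieves.** For each attribute $A$, choose a uniform nonzero $\alpha_A\in GF(2^L)$ and let $\pi_A(x)=\alpha_Ax$. All tables use the same $\pi_A$. A *sieve* for $A$ is the binary tree of bit strings of length at most $L$. The path of a value $x$ is $v_0(x),\dots,v_L(x)$, where $v_d(x)$ is the $d$-bit prefix of $\pi_A(x)$. For $x\ne y$, the difference $\pi_A(x)-\pi_A(y)$ is uniform among nonzero strings, so
$$\Pr[v_d(x)=v_d(y)]\le2^{-d}.\tag{2}$$

Each node has two parts.

- The *frequent part* lists at most $K=2L+1$ values, called *residents*. A resident is never removed.
- The *sketch part* has a mass estimator $\tilde M_{b,c}$ for every bit position $b\in[L]$ and $c\in\{0,1\}$. It covers all rows that have reached the node and whose $A$-value has bit $b$ equal to $c$.

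A value $x$ *passes the test* at a node if
$$\tilde M_{b,x_b}\ge4L\cdot\tilde M_{b,1-x_b}\quad\text{for all }b\in[L].$$

**Algorithm 1: Insertion into a sieve.**

```
Input: a row r with value x on attribute A
1  for d = 0, 1, ..., L do
2      v ← v_d(x)
3      add r to the sketch part of v
4      if x is not a resident of v then
5          if d = L, or x passes the test at v
               and v has fewer than K residents then
6              make x a resident of v
7      if x is a resident of v then
8          send r to outlet (x, d) and return
```

Only one value can reach a given node of depth $L$. Hence every row leaves through exactly one outlet, and no node ever has more than $K$ residents.

**Nesting.** A table handles its join attributes in the global order $A_1,\dots,A_a$. Its rows enter a sieve for its first attribute. Each outlet feeds a separate sieve for its next attribute, and so on. The rows that leave one outlet of a last sieve form a *cell*. All rows of a cell $c$ have the same key and the same exit depth $d_A(c)$ for each attribute $A$ of the table.

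The mass estimators use one independent seed for each combination of table, attribute and depth. We call these seeds and the $\alpha_A$ together *the seeds*. The seeds and the streams determine the cells.

**Probes.** Independently of the seeds, draw $\kappa$ independent *probes*, shared by all tables. A probe $z$ consists of an independent uniform $L$-bit string $z_A$ for each attribute. It enters the first sieve of every table. In a sieve for $A$, it *hits* the nodes that are prefixes of $z_A$. It then enters the sieves, or hits the cells, fed by the outlets of those nodes.

We store only the nodes and cells that some probe hits, and drop a row when it reaches a node that is not stored. The input of a node depends only on the nodes before it on a row's route, and these are hit whenever the node is. So every stored node has the same state as in the virtual structure.

A stored cell keeps its exact size $|c|$ and one independent reservoir for each probe that hits it.

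### 3.3 Join Estimation

A *block* is a tuple $c=(c_1,\dots,c_m)$ of nonempty cells, one from each table, whose keys join. Its weight is
$$w(c)=\prod_A2^{\max_e d_A(c_e)},$$
where the maximum is over the tables containing $A$. A probe hits a block if it hits all of its cells. The cells agree on the value $x_A$ of each attribute. So a hit occurs exactly when, for every $A$, the strings $z_A$ and $\pi_A(x_A)$ share their first $\max_ed_A(c_e)$ bits. Therefore
$$\Pr[z\text{ hits }c\mid\text{seeds}]=1/w(c).\tag{3}$$

Let $r_i(c_e)$ be the row in the reservoir of probe $i$ in cell $c_e$. The estimate is
$$X_i=\sum_{c\text{ hit by probe }i}w(c)\prod_e|c_e|\cdot\phi\big(r_i(c_1),\dots,r_i(c_m)\big),\qquad\hat J=\frac1\kappa\sum_{i=1}^\kappa X_i.\tag{4}$$
Thus the sketches yield a weighted collection of actual output tuples, and neither the tuples nor the weights depend on the filter.

## 4 THEORETICAL ANALYSIS

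### 4.1 Unbiasedness of SieveSketch

**Theorem 1.** *For every value of the seeds, $\mathbb E[X_i\mid\text{seeds}]=J$. Hence $\mathbb E\hat J=J$. If $\phi\ge0$, then $\hat J\ge0$ always.*

*Proof.* The cells partition each table. So the sets $c_1\times\dots\times c_m$, taken over all blocks, partition the output of the join. Given that a probe hits $c$, its reservoir rows form a uniform element of this set. By (3), the expected contribution of $c$ to $X_i$ is the sum of $\phi$ over the set. Summing over blocks gives $J$. All weights in (4) are positive. □

### 4.2 Effectiveness of the Sieve

**Lemma 2.** *Suppose that all estimates made at a node are correct. At any time, let $p$ be the mass of the rows with value $x$ that have reached the node, and let $q$ be the mass of the other rows that have reached it.*

*(a) If $x$ passes the test, then $q\le p$.*

*(b) If $x$ fails the test, then $p<8Lq$.*

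*(c) In line 5 of Algorithm 1, a value that passes the test never finds $K$ residents.*

*Proof.* Write $M_{b,c}$ for the true masses.

(a) For each $b$ we have $M_{b,1-x_b}\le\tilde M_{b,x_b}/(4L)\le(p+q)/(2L)$. Every other value differs from $x$ in some bit. So $q\le\sum_bM_{b,1-x_b}\le(p+q)/2$.

(b) For some $b$ we have $p\le\tilde M_{b,x_b}<4L\,\tilde M_{b,1-x_b}\le8Lq$.

(c) The first resident has mass at least 1. By (a), each later one has at least the combined mass of the earlier residents when it is admitted. So the combined mass at least doubles with every admission. A $(K+1)$-st passing value would bring it to $2^K>N^2$, which is impossible. □

For a stream $T$ entering a sieve, let $T_x$ be its rows with value $x$. Let $T_{x,d}$ be those that leave through outlet $(x,d)$.

**Lemma 3.** *Let $T$ be fixed independently of the seeds of attribute $A$. For every value $x$ and depth $d$,*
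$$\mathbb E\big[2^dM(T_{x,d})\big]\le17L\cdot M(T).$$

*Proof.* The case $d=0$ follows from monotonicity. Let $d\ge1$ and $v=v_{d-1}(x)$.

Condition on $\pi_A$ and on the seeds of the depths above $v$. This fixes the stream that reaches $v$. Every row of that stream is added to the sketch part, whether or not its value is resident. So the input of the estimators at $v$ does not depend on their own seed. The probability that any of them is ever incorrect is therefore at most $N\cdot2L\cdot2^{-3L}\le2^{-L}$. In that event we use $M(T_{x,d})\le M(T)$.

Suppose that all are correct and that $T_{x,d}$ is nonempty. Consider the last row with value $x$ that $v$ passes down. By Lemma 2(c), $x$ fails the test at that moment. All rows of $T_{x,d}$ have reached $v$ by then. Lemma 2(b) gives
$$M(T_{x,d})\le8L\sum_{y\ne x}\mathbf 1[v_{d-1}(y)=v_{d-1}(x)]\,M(T_y).$$
By (1) and (2), the right side has expectation at most $16L\,2^{-d}M(T)$. Adding the two cases gives $\mathbb E[2^dM(T_{x,d})]\le(16L+1)M(T)$. □

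### 4.3 Variance of SieveSketch

**Lemma 4.** *We have*
$$\mathbb E\sum_{\text{blocks }c}w(c)\prod_eM_P(c_e)\ \le\ \big(17mL(L+1)\big)^a\,\sigma\prod_eM(R_e).$$

*Proof.* For $0\le j\le a$, split each table into *pieces* according to the values and exit depths of its attributes among $A_1,\dots,A_j$. A *$j$-block* is a tuple $(T_1,\dots,T_m)$ of nonempty pieces, one per table, that agree on the values of these attributes. Its weight $w$ is defined as for blocks, using only $A_1,\dots,A_j$. The only 0-block is $(R_1,\dots,R_m)$, and the $a$-blocks are the blocks.

For $I\subseteq[m]$, put $\mu_e=M$ if $e\in I$ and $\mu_e=M_P$ otherwise. Define
$$\Phi_j(I)=\sum_{j\text{-blocks}}w\prod_e\mu_e(T_e).$$
Let $E_j$ be the set of tables containing $A_j$. We claim that
$$\mathbb E\,\Phi_j(I)\le17L(L+1)\sum_{e\in E_j}\mathbb E\,\Phi_{j-1}(I\cup\{e\}).\tag{5}$$

Condition on the seeds of $A_1,\dots,A_{j-1}$, and fix a $(j-1)$-block $(T_1,\dots,T_m)$ of weight $w$. For $e\in E_j$, the piece $T_e$ is the input of one sieve for $A_j$. The $j$-blocks that refine this block contribute $w\prod_{e\notin E_j}\mu_e(T_e)$ times
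$$\Sigma=\sum_x\ \sum_{(d_e)_{e\in E_j}}2^{\max_ed_e}\prod_{e\in E_j}\mu_e(T_{e,x,d_e}).$$

Bound $2^{\max_e d_e}$ by $\sum_e2^{d_e}$. In the term for $e$, use $\mu_e\le M$, and sum out the other depths by (1). This gives
$$\Sigma\le\sum_{e\in E_j}\sum_x\Big(\sum_{d=0}^L2^dM(T_{e,x,d})\Big)\prod_{e'\in E_j\setminus\{e\}}\mu_{e'}(T_{e',x}).$$

Only the bracket depends on the seeds of $A_j$. By Lemma 3, its expectation is at most $17L(L+1)M(T_e)$ for every $x$. Since $|E_j|\ge2$, the last product is nonempty. Its sum over $x$ is thus at most the product of the separate sums, which equals $\prod_{e'\in E_j\setminus\{e\}}\mu_{e'}(T_{e'})$ by (1). Summing over $(j-1)$-blocks proves (5).

Apply (5) $a$ times, starting from $\Phi_a(\emptyset)$. The result is
$$\mathbb E\,\Phi_a(\emptyset)\le\big(17mL(L+1)\big)^a\max_{|I|\le a}\Phi_0(I).$$
Finally, $\Phi_0(I)=\prod_eM(R_e)\prod_{e\notin I}s_e$. □

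Let $a_e$ be the number of join attributes of $R_e$. A probe reaches at most $K(L+1)$ outlets of each sieve that it enters. So it hits at most
$$H=\big(K(L+1)\big)^{a_1+\dots+a_m}$$
blocks. Put $\Lambda=H\cdot\big(17mL(L+1)\big)^a$.

**Theorem 5.** $\displaystyle\mathrm{Var}[\hat J]\le\frac{\Lambda}{\kappa}\,\sigma\prod_eM(R_e)$.

*Proof.* The sum defining $X_i$ has at most $H$ terms. By Cauchy–Schwarz and $\phi^2\le\prod_eP_e$,
$$X_i^2\le H\sum_{c\text{ hit}}w(c)^2\prod_e|c_e|^2P_e(r_i(c_e)).$$
All rows of a cell have the same key, so $\mathbb E[|c_e|^2P_e(r_i(c_e))]=M_P(c_e)$. With (3) and the independence of the reservoirs,
$$\mathbb E[X_i^2\mid\text{seeds}]\le H\sum_cw(c)\prod_eM_P(c_e).$$
Given the seeds, the $X_i$ are independent and have mean $J$. Hence $\mathrm{Var}[\hat J]\le\mathbb E[X_1^2]/\kappa$, and Lemma 4 completes the proof. □

### 4.4 Memory and Time

**Theorem 6 (main upper bound).** *Fix a join query as in Section 2.1 and an integer $1\le k\le N$. On insertion-only streams in arbitrary order, SieveSketch with $\kappa=k\Lambda$ probes always uses $\tilde O(k)$ bits per table. It processes $R_e$ in expected total time $\tilde O(|R_e|+k)$. For every query chosen independently of its randomness, it evaluates $\phi$ on $\tilde O(k)$ tuples and returns $\hat J$ with*
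$$\mathbb E\hat J=J,\qquad\mathrm{Var}[\hat J]\le\frac\sigma k\prod_eM(R_e)\le\frac1k\prod_eM(R_e).$$
*The estimate is nonnegative whenever $\phi$ is.*

*Proof.* The statistical claims are Theorems 1 and 5.

In $R_e$, one probe hits $O(L^{2a_e-1})$ nodes of $O(L^2)$ words each, and $O(L^{2a_e})$ cells. The seeds take $O(L^2)$ words. The total is $O(\kappa L^{2a_e+1})$ words, whatever the outcomes of the tests.

Each stored sieve keeps a sorted list of the probes that enter it, and each stored cell lists the probes that hit it. Binary search then tells whether a node is stored. Every list is built once, so all lists cost time $\tilde O(k)$ together. A row visits at most $a_e(L+1)$ nodes. Each cell keeps its reservoirs in a heap ordered by next overwrite time, and a reservoir is overwritten at most $1+\ln N$ times in expectation. Finally, (4) has at most $\kappa H$ terms. □

For two tables this accounting gives $O(kL^9)$ words. We have not tried to lower the exponent.

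## 5 LOWER BOUNDS

This section shows that Theorem 6 needs both its dependence on arrival order and its restriction to insertions.

We allow a sketch private coins and a free public random string $\rho$. The estimator may see all of $G$, and we count only the $S$ bits of the sketch of $F$. A sketch is *order-oblivious* if the joint distribution of $\rho$ and its final state depends only on the multiset of inserted rows. This is a form of history independence [24]. It holds for linear sketches, for uniform row samples and key-hash samples stored in sorted order, and for any collection of these run independently.

### 5.1 Information Needed for One Key

The next lemma adapts the reconstruction argument of Dinur and Nissim [23]. Information is measured in bits.

**Lemma 7.** *Let $t\ge400$ divide $d$, and let $U=20d^2$. Let $Z$ be a randomized summary of $y\in[U]^d$. Suppose that for every $y$ and every $P\subseteq[U]$, the count $|\{j:y_j\in P\}|$ can be estimated from $Z$ within $d/(40\sqrt t)$ with probability at least $9/10$. If $Y$ is uniform in $[U]^d$, then $I(Z;Y)\ge t/3$.*

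*Proof.* Include the estimator's coins in $Z$, which does not change the information. Draw independent uniform strings $W_i^+,W_i^-\in[U]^{d/t}$ for $i\in[t]$, and a uniform $B\in\{\pm1\}^t$. Let $Y$ be the concatenation of the $W_i^{B_i}$. Then $Y$ is uniform, and
$$I(Z;Y)=I(Z;W,B)\ge I(Z;B\mid W).$$

With probability at least $0.9$, the $2d$ entries of $W$ are distinct. Fix such a $W$. For $u\in\{\pm1\}^t$, let $P_u$ consist of the entries of the strings $W_i^{u_i}$. Its count is $\frac d{2t}(t+\langle B,u\rangle)$. So $Z$ gives an estimate of $\langle B,u\rangle$ that is within $\sqrt t/20$ with probability at least $9/10$.

Call $b\in\{\pm1\}^t$ *consistent* with $Z$ if the estimate is within $\sqrt t/20$ of $\langle b,u\rangle$ for at least $4/5$ of all $u$. By Markov's inequality, $B$ is consistent with probability at least $1/2$.

Let $b,b'$ be consistent and at Hamming distance $h\ge1$. Then $|\langle b-b',u\rangle|/2\le\sqrt t/20$ for at least $3/5$ of all $u$. For uniform $u$, the quantity $\langle b-b',u\rangle/2$ is a sum of $h$ independent signs. It has at most $\sqrt t/20+1\le\sqrt t/10$ possible values in this range, each of probability at most $h^{-1/2}$. Hence $h\le t/36$.

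The consistent vectors therefore lie in a Hamming ball of radius $t/36$, which has at most $2^{t/5}$ points. For the fixed $W$, the entropy of $B$ given $Z$ is at most $1+\frac12\cdot\frac t5+\frac12\cdot t$. So $I(Z;B\mid W)\ge0.9(0.4t-1)\ge t/3$. □

### 5.2 Order-Oblivious Sketches and Deletions

An order-oblivious sketch must treat each row of a frequent key as if it might have come first, before the key stood out. It cannot then remember more about such a row than about an ordinary one. We make this precise over an arbitrary background distribution.

We use two standard consequences of the chain rule. If $Y_1,\dots,Y_d$ are independent, and $Y_{-j}$ denotes all but the $j$-th, then
$$\sum_jI(Z;Y_j)\le I(Z;Y)\le\sum_jI(Z;Y_j\mid Y_{-j}).\tag{6}$$
Both inequalities also hold conditionally on a variable given which the $Y_j$ are independent.

**Theorem 8.** *Let $\varepsilon\le1/2400$. Let $f^0$ be any frequency vector with $n=\|f^0\|_1$ and $\|f^0\|_2\ge400$. Consider a sketch that solves the two-table problem, with $O(\log n)$-bit payloads, whenever $f$ is obtained from $f^0$ by raising one entry by at most $\|f^0\|_2$. Suppose that either*

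*(i) it is order-oblivious, or*

*(ii) it is correct on all sequences of at most $2n\|f^0\|_2$ insertions and deletions that end in such a table.*

*Then*
$$S=\Omega\Big(\min\Big\{n,\ \varepsilon^{-2}\,\frac{\|f^0\|_1}{\|f^0\|_2}\Big\}\Big).$$

*Proof.* Let $d_0=\lfloor\|f^0\|_2\rfloor$ and $t=\min\{d_0,\lfloor(120\varepsilon)^{-2}\rfloor\}\ge400$. Let $d$ be the largest multiple of $t$ that is at most $d_0$. Then $\|f^0\|_2\le2d$. Put $U=20d^2$.

*The hard table.* Take $n$ background rows, numbered $r\in[n]$, with keys as prescribed by $f^0$. Row $r$ has payload $(r,X_r)$, where the $X_r$ are independent and uniform in $[U]$. For an index $r^*$ chosen below, replace row $r^*$ by $d$ rows with the same key and payloads $(r^*,Y_1),\dots,(r^*,Y_d)$, where $Y$ is uniform in $[U]^d$. This is $F$. The table $G$ is a single row with that key.

The filter that accepts the payloads $(r^*,y)$ with $y\in P$ gives the join size $|\{j:Y_j\in P\}|$. The permitted error is at most
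$$\varepsilon(\|f^0\|_2+d)\le3\varepsilon d\le d/(40\sqrt t).$$
By Lemma 7, any summary of $Y$ from which the estimator can be run has at least $t/3$ bits of information about $Y$. In each case we exhibit such a summary with at most $dS/n$ bits of information. This yields $S\ge nt/(3d)$, which is the claimed bound.

*Case (i).* Let $Z_0$ be the state after the $n$ background rows arrive in order. By (6), $\sum_rI(Z_0;X_r\mid\rho)\le S$. Choose $r^*$ with $I(Z_0;X_{r^*}\mid\rho)\le S/n$.

Let $Z$ be the final state on $F$, and fix $j\in[d]$. The joint law of $(\rho,Y,Z)$ does not depend on arrival order. So we may assume that the background arrives first with $X_{r^*}=Y_j$, followed by the other $d-1$ rows. In that order, $Z$ is computed from $Z_0$, $Y_{-j}$, $\rho$ and fresh coins, and $Y_{-j}$ is independent of $(Z_0,Y_j,\rho)$. Hence
$$I(Z;Y_j\mid Y_{-j},\rho)\le I(Z_0;Y_j\mid\rho)\le S/n.$$
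This holds for every $j$, so (6) gives $I(Z,\rho;Y)\le dS/n$.

*Case (ii).* We use a deletion pattern similar to Konrad's [21]. For every $r$, insert $d$ versions of row $r$, with independent uniform payloads $(r,X_{r,1}),\dots,(r,X_{r,d})$. Let $Z_0$ be the resulting state.

Independently for each $r$, draw a uniform $j_r\in[d]$. Let $V_r$ consist of $j_r$ and all $X_{r,j}$ with $j\ne j_r$. Given $V=(V_r)_r$ and $\rho$, the variables $X_{r,j_r}$ are independent. By (6), some $r^*$ satisfies
$$I(Z_0;X_{r^*,j_{r^*}}\mid V,\rho)\le S/n.$$

Put $Y=(X_{r^*,j})_{j\in[d]}$ and $V'=(V_r)_{r\ne r^*}$. The index $j_{r^*}$ is uniform and independent of $(Z_0,Y,V',\rho)$. So the left side above equals
$$\frac1d\sum_jI(Z_0;Y_j\mid Y_{-j},V',\rho).$$
Since $Y$ is independent of $(V',\rho)$, (6) gives $I(Z_0,V',\rho;Y)\le dS/n$.

From $(Z_0,V',\rho)$ we can resume the algorithm and delete the rows listed in $V'$. What remains is the hard table, and there have been at most $2nd$ updates. □

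The proof uses only that the state has entropy at most $S$ given $\rho$, so it also covers samples of random size. The sketch may know $f^0$ in advance. For a Zipf background on $D$ keys with exponent $\alpha\in(1/2,1)$, the ratio $\|f^0\|_1/\|f^0\|_2$ is $\Theta(D^{1-\alpha})$. The gap is therefore polynomial on such distributions too.

The hard filters are lists of $d$ payload values. We claim no lower bound for narrower classes such as ranges.

### 5.3 Tightness

**Theorem 9.** *The two-table problem has a linear sketch of $\tilde O(\min\{N,\sqrt N\varepsilon^{-2}\})$ bits, for update sequences of length $\mathrm{poly}(N)$ whose final tables have at most $N$ rows.*

*Proof.* If $\varepsilon^{-2}\ge\sqrt N$, use exact sparse recovery of the whole table. Otherwise take the tree of Section 3 with $\kappa=\lceil80\Lambda/\varepsilon^2\rceil$ probes.

For each table, a stored node now summarizes *all* rows whose path contains it. It keeps their number and the sketch part. For each probe through it, it also keeps $\Theta(L\sqrt N)$ independent $\ell_1$-samplers and one counter $\sum_y\xi(y)f_y$ over its keys, with its own pairwise independent signs $\xi$. All of this is linear.

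After the stream, let $d(x)$ be the first depth at which $x$ passes the test, or $L$ if there is none. All rows with key $x$ form one cell, of depth $d(x)$. A key of depth $d\ge1$ failed the test at depth $d-1$. So Lemmas 3 and 4 hold with the same proofs.

Let $\mathcal G$ be the event that the final estimates at all nonempty nodes, stored or not, are correct. It depends only on the seeds and fails with probability at most $4L(L+1)N2^{-3L}=o(1)$. On $\mathcal G$, at most one value passes at a nonempty node, and the test reveals its bits. So we can list the cells that a probe hits, and it hits at most $H$ blocks.

Consider such a cell, with key $x$, at a node that has $N_v$ rows and mass $M_v$. Lemma 2(a) gives $f_x^2\ge M_v/2\ge N_v/2$. This has two consequences.

- The value $\xi(x)\sum_y\xi(y)f_y$ has mean $f_x$ and second moment $M_v\le2f_x^2$. We use it in place of the cell size.
- Key $x$ owns at least a $1/\sqrt{2N}$ fraction of the node's rows. We use the first sampled row with key $x$ in place of the reservoir row.

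There are $\mathrm{poly}(N)$ samplers. With suitable constants, the chosen rows can therefore be coupled with independent uniform rows of their cells, except with total probability $o(1)$.

With exactly uniform rows, and for seeds in $\mathcal G$, the estimate is unbiased. The second moment bound in the proof of Theorem 5 grows by a factor of at most 4. Hence
$$\mathbb E[(\hat J-J)^2\mathbf 1_{\mathcal G}]\le4\Lambda\|f\|_2^2\|g\|_2^2/\kappa.$$
The failure probability is at most $1/20+o(1)$. □

**Theorem 10 (complexity of filtered joins).** *For $\varepsilon\le1/2400$ and sufficiently large $N$, the optimal memory for the two-table problem is as given in Table 1.*

*Proof.* For the first row, apply Theorem 6 with $k=\lceil10\varepsilon^{-2}\rceil$ and Chebyshev's inequality, or store the tables if $k>N$. For the matching lower bound, let $F$ have $d=t=\min\{N,\lfloor(40\varepsilon)^{-2}\rfloor\}$ rows with one key, and let $G$ be one row with that key. Lemma 7 gives $S\ge t/3$.

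For the other rows, the upper bound is Theorem 9. The lower bound is Theorem 8, with $f^0$ the all-ones vector of length $\lfloor N/2\rfloor$. □

The lower bound in the first row uses a table with a single key. Without filters, JoinSketch is exact on such data, and on skewed data its variance bound can be far below ours. Once arbitrary filters are allowed, even maximal skew does not remove the need for $\Omega(\min\{N,\varepsilon^{-2}\})$ bits.

## 6 APPLICATIONS

All statements in this section concern insertion-only streams and follow from Theorem 6.

### 6.1 Applications in Data Streams

Let each payload include its arrival time. After the pass, one can estimate the inner product between any time interval of one stream and any time interval of another. One can also count the matching pairs that arrived within a given delay of each other. The variance is at most $\|f\|_2^2\|g\|_2^2/k$, where $f$ and $g$ describe the whole streams.

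### 6.2 Applications in Databases

Keep one sketch for each nonempty subset of a table's join attributes. A single scan then serves every connected sub-join of a fixed query, under any filter. An empty result is always estimated as zero. By Markov's inequality, $\delta\hat J$ is a lower bound on the filtered join size with probability at least $1-\delta$.

Sums of bounded expressions are obtained by scaling $\phi$. For GROUP BY counts, give each group a random sign, let $\phi$ be the signed indicator, and average the variance bound over the signs. This shows that the bound of Theorem 6 holds for the *sum* of the variances of all groups.

### 6.3 Applications in Cosine Similarity

The squared norms of the filtered frequency vectors are filtered self-join sizes. Suppose that each filter retains at least a $\gamma$ fraction of its vector's norm. By Chebyshev's inequality, three estimates with $k=O(\gamma^{-4}\varepsilon^{-2})$ give the cosine of the filtered streams within $\varepsilon$ with probability $9/10$. This ratio is not claimed to be unbiased.

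## 7 RELATED WORK

We first compare with other join estimators and then credit the techniques that we build on.

### 7.1 Join Size Estimation

**Sketches.** The AGMS sketch [2, 3] was made fast in [4] and extended to multi-way joins in [5]. Heddes et al. [6] obtain variance $O(\prod_eM(R_e)/k)$ with fast updates for any fixed query, including cyclic ones. The skimmed sketch [26] and JoinSketch [1] reduce the error by treating frequent keys separately. None of these sketches retains payloads.

A filter can be encoded as a further join, an approach studied by Vengerov et al. [8]. The resulting variance bound grows with the number of payload values that the filter accepts. Theorem 8 shows that every linear method must pay a polynomial price.

**Samples.** Correlated sampling [8] needs one pass and supports filters, but samples frequent and rare keys at the same rate. Huang et al. [10] optimize a hybrid of key and row sampling. With rates fixed in advance, both schemes are order-oblivious.

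The closest work is two-level sampling by Chen and Yi [9]. It also samples keys first and rows within keys second, but takes norms and heavy hitters as input. End-biased sampling [12] needs the frequencies. So do the methods of Daliri et al. [11], who match or improve the AGMS bound by sampling keys according to squared frequency. They leave streaming construction to future work.

### 7.2 Finding and Holding Frequent Items

Tracking a key exactly after it has been detected appears in [17, 18] and in JoinSketch. Kumar and Xu [19] use a sketch to guide packet sampling. Lin et al. [20] start counters on detected $\ell_2$ heavy hitters to support operations that occur within the stream.

Searching for heavy items at geometric sampling rates is due to Indyk and Woodruff [16]. Our bit-by-bit test is a form of group testing [15]. The attribute-by-attribute induction in Lemma 4 is in the spirit of the analysis of generic join [25]. Our addition is to assign individual rows to depths as they arrive, and to nest these assignments, so that every output tuple has an exactly computable sampling weight.

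### 7.3 Separations Between Stream Models

Konrad [21] studies frequent elements with witnesses and separates insertion-only streams from streams with deletions. Tirthapura and Woodruff [22] estimate aggregates of one stream under a query-time threshold on one attribute, and also find that deletions make the task harder. Lower bounds of order $\varepsilon^{-2}$ for sketches are classical [27]. Theorem 8(i) is of a different kind, since it applies even when no row is ever deleted.

## 8 CONCLUSION

For a fixed equi-join on insertion-only streams, one pass suffices to obtain both the unfiltered AGMS variance bound and the flexibility of a sample, at a polylogarithmic cost in memory. For two tables, arbitrary filters and small constant error, a sketch that ignores arrival order or supports deletions needs about $\sqrt N$ bits. The order dependence seen in designs such as JoinSketch is thus necessary for this task. We leave open how far the logarithmic factors can be reduced and how well the method performs in practice.
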